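# The Minimum Achievable Age of Information in Networks with General Service-Time Distributions, to Within a Universal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single server with a general service-time distribution, the minimum average peak Age of Information (AoI) is known and is governed by one preemption threshold. We ask for the minimum achievable AoI in a network. One generate-at-will source updates one monitor over an arbitrary directed network of non-interfering links. Each link has an arbitrary known service-time distribution, every transmission draws an independent service time, and preemption is free. We construct a random shortest-path length $\Phi$, with mean $\mu$, that is a stochastic lower bound on the long-run AoI of every causal policy. We prove that the minimum average AoI lies between $\mu$ and $2e\mu$, and that the minimum average peak AoI lies between $\mu/(1+e)$ and $2e\mu$. Without any feedback, the average AoI can still be brought within a factor 8 of $\mu$. If the distribution functions are $O(t)$ near zero, one policy with feedback is optimal for all nondecreasing convex age penalties at once, up to a dilation of time by $8+\varepsilon$. Finally, we show that no bounded number of retransmission thresholds per link gives a constant factor in all networks.

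## I. Introduction

A monitor that tracks a remote process is only as useful as its latest update is recent. The Age of Information (AoI) measures this by the time since that update was generated [2]. A designer would like to know the smallest AoI that the available links permit, so that any particular protocol can be judged against it.

For one server, much is known. Champati, Avula, Oechtering and Gross [1] determined the minimum average peak AoI (PAoI) for a general service-time distribution, possibly of infinite mean. They showed that preempting at a fixed threshold is optimal. For the average AoI and other penalties, Li, İnce and Uysal [5], [6] derived optimality equations.

For networks, the optimality results we know of are restricted. Bedewy, Sun and Shroff [7] treat exponential links in any topology, New-Better-than-Used (NBU) links when each node has one incoming link, and general links when both preemption and idling are forbidden. They point out why several routes are difficult: the fastest route changes from one update to the next. Preemption adds a second difficulty. A link on the only route should choose thresholds that make its mean delay small, whereas a link with many competitors should aim for an unlikely but early success. We therefore ask: *what is the minimum achievable AoI in an arbitrary network with arbitrary service-time distributions?*

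We answer this question up to a universal constant for one source, one monitor, non-interfering links and independent service times. Each link is replaced by an ideal link that meets every deadline as often as the best restart strategy for that deadline. Let $\Phi$ be the shortest-path delay through the ideal links, and let $\mu=\mathbb E[\Phi]$. The minimum average AoI $\Delta^*$ and the minimum average PAoI $\zeta^*$ satisfy

$$
\mu\le\Delta^*\le 2e\mu,\qquad \frac{\mu}{1+e}\le\zeta^*\le 2e\mu .
$$

The lower bounds hold for centralized policies that may queue, replicate, pause, resume and share servers. The upper bounds come from flooding, with each link following a timetable of thresholds computed from its own distribution. No moment or hazard-rate assumption is needed.

The proof has two steps. First, we show that a scheduler cannot make the links jointly faster than independent ideal links, however it coordinates them. Second, we show that a real link imitates its ideal counterpart for all deadlines at once, by trying geometrically growing deadlines whenever a new update reaches it. The network then acts as one server, and a single threshold at the source suffices. Inside the network the conclusion of [1] fails: fixed thresholds can lose an unbounded factor.

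Section II gives the model, and Section III the auxiliary results. Section IV bounds the minimum achievable AoI. Section V concerns fixed thresholds. Related work is in Section VI, examples are in Section VII, and Section VIII concludes.

## II. System Model and Problem Statement

The network is a finite directed graph with nodes $\mathcal V$ and links $\mathcal L$. Cycles and parallel links are allowed. The source $s$ can generate an update at any time $t\ge0$ and stamps it with that time. The monitor $d\neq s$ is reachable from $s$.

Each link $\ell$ is a server of unit speed, and all links can work simultaneously. A link may start a *transmission* of any update held at its tail. The transmission completes when its attained service reaches its service time, and the head of the link then holds a copy of the update.

Service times on link $\ell$ are distributed as $X_\ell\in(0,\infty]$, with distribution function $F_\ell$ and $\mathbb P(X_\ell<\infty)>0$. The value $\infty$ models a loss. **All service times are independent, including those of repeated transmissions of one update.** The distributions are known, but a service time is observed only on completion.

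A *causal policy* sees the past of the whole network and may randomize. It decides when to generate updates, which transmissions to start, and how each link divides its speed among its unfinished transmissions. It may idle, pause, resume or drop at no cost. We require only that, almost surely, finitely many transmissions start in any bounded interval. Completions at an instant are processed before actions at that instant.

Let $U(t)$ be the largest stamp held by $d$ at time $t$, or $0$ if there is none. The AoI is $\Delta(t)=t-U(t)$. A *penalty* is a nondecreasing function $g:[0,\infty)\to[0,\infty)$, and its average under a policy $\pi$ is

$$
J_g(\pi)=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[g(\Delta(u))]\,du .
$$

The choice $g(x)=x$ gives the average AoI $\bar\Delta(\pi)$.

Let $D_k$ be the time of the $k$th drop of $\Delta$, let $S_k=U(D_k)$, and set $D_0=S_0=0$. The $k$th peak is $A_k=D_k-S_{k-1}$, taken to be infinite if there is no $k$th drop. The average PAoI is

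$$
\zeta(\pi)=\limsup_{K\to\infty}\frac1K\,\mathbb E\Big[\sum_{k=1}^K A_k\Big].
$$

We study $\Delta^*=\inf_\pi\bar\Delta(\pi)$ and $\zeta^*=\inf_\pi\zeta(\pi)$, where the infima are over all causal policies.

## III. Threshold Ladders and Auxiliary Results

For link weights $\mathbf x\ge0$, let $\operatorname{dist}(\mathbf x)$ be the length of a shortest path from $s$ to $d$. This function is nondecreasing, homogeneous and concave. We write $\le_{\rm st}$ for the usual stochastic order.

Let $H_\ell(\theta)=-\ln\mathbb P(X_\ell>\theta)$ be the cumulative hazard of link $\ell$. A *list* is a finite sequence of thresholds $\theta_1,\theta_2,\dots$. Its *length* is $\sum_i\theta_i$ and its *hazard* is $\sum_iH_\ell(\theta_i)$. If the link makes one attempt with each threshold of a list of hazard $y$, all attempts fail with probability $e^{-y}$.

**Definition 1.** For $y>0$, let $w_\ell(y)$ be the infimum of the lengths of lists with hazard at least $y$. Put $w_\ell(y)=0$ for $y\le0$. With independent exponential variables $\xi_\ell$ of mean one, define

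$$
W_\ell=w_\ell(\xi_\ell),\qquad \Phi=\operatorname{dist}\big((W_\ell)_{\ell\in\mathcal L}\big),\qquad \mu=\mathbb E[\Phi].
$$

We call $\Phi$ the *restart distance*.

If $H_\ell(\theta)>0$, then $w_\ell(y)\le\theta(1+y/H_\ell(\theta))$. Hence $\mu$ is always finite. We also have

$$
\mathbb P(W_\ell>x)=e^{-\Lambda_\ell(x)},\qquad \Lambda_\ell(x)=\sup\{y\ge0:w_\ell(y)\le x\}. \tag{1}
$$

The first lemma says that $\Phi$ is NBU, whatever the service times are.

**Lemma 1.** For $x,x'\ge0$, we have $\mathbb P(\Phi>x+x')\le\mathbb P(\Phi>x)\,\mathbb P(\Phi>x')$. Consequently, $\mu\,\mathbb P(\Phi\le x)\le x$ for $x>0$.

*Proof.* Lists can be concatenated, so $w_\ell$ is subadditive and $\Lambda_\ell$ is superadditive. By (1), each $W_\ell$ satisfies the first inequality.

Let a signal leave $s$ at time zero and cross each link in time $W_\ell$ after reaching its tail. Condition on its progress up to time $x$. For each link, this reveals either $W_\ell$, or only that $W_\ell$ exceeds the time already spent on the link, or nothing. The remaining crossing times are therefore conditionally independent, and each is stochastically at most $W_\ell$. The distance under these remaining times is at least $\Phi-x$. This proves the first claim.

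The second follows from $\mu\le x\sum_{j\ge0}\mathbb P(\Phi>x)^j$. ∎

The next lemma gives the lower bounds of Section IV. For the analysis only, assign to each update an independent uniform colour in $\{1,\dots,k\}$. Updates with the same stamp count as one update.

**Lemma 2.** Fix a causal policy, $t\in\mathbb R$ and $x\ge0$. Call an update *fresh* if its stamp is at least $t$. For every event $\mathcal E$ determined by the history up to time $t$,

$$
\mathbb P\big(\mathcal E,\ \text{and $d$ holds a fresh update of every colour at time } t+x\big)\le\mathbb P(\mathcal E)\,\mathbb P(\Phi\le x)^k .
$$

*Proof.* See Appendix A. ∎

We turn to achievability. Call link $\ell$ *regular* if $F_\ell(\theta)=O(\theta)$ as $\theta\downarrow0$. For example, a bounded density near zero suffices.

**Lemma 3.** On a regular link, for all $b,\delta>0$, there is a list of length at most $(1+\delta)b$ and hazard at least $\Lambda_\ell(b)$.

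*Proof.* See Appendix B. ∎

**Definition 2.** Fix $\delta>0$. The *ladder* of a regular link, with base $b_0$ and ratio $\gamma>1$, is a sequence of phases $j=0,1,2,\dots$. Phase $j$ lasts $(1+\delta)b_j$, where $b_j=b_0\gamma^j$. During it, the link makes the attempts of the list that Lemma 3 gives for $b_j$. The ladder of an irregular link repeats one threshold $\theta$ with $\theta/F_\ell(\theta)\le\delta$.

In a *flood* of an update, each link starts its ladder when its tail first holds that update.

A ladder serves one transmission at a time, never resumes, and needs no acknowledgements. Let $T_\ell$ be the time from the start of the ladder to its first completion. The $T_\ell$ are independent, and the flood reaches the monitor after time $T=\operatorname{dist}((T_\ell)_\ell)$.

**Lemma 4.** Let $\varepsilon>0$.

(a) There are ladders with random bases for which $\mathbb E[T]\le e\mu+\varepsilon$.

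(b) If all links are regular, there are ladders for which $T\le_{\rm st}(4+\varepsilon)\Phi+\varepsilon$.

*Proof.* See Appendix B. ∎

## IV. Minimum Achievable AoI

We begin with the converse.

**Theorem 1.** Under every causal policy, $\mathbb P(\Delta(t)>x)\ge\mathbb P(\Phi>x)$ for $0\le x<t$. Hence $J_g(\pi)\ge\mathbb E[g(\Phi)]$ for every causal policy $\pi$ and every penalty $g$.

*Proof.* We have $\Delta(t)\le x$ exactly when, at time $t$, the monitor holds an update stamped at least $t-x$. Lemma 2 with $k=1$ gives the first claim. Thus $\mathbb E[g(\Delta(t))]\ge\mathbb E[g(\min(\Phi,t))]$, and the second claim follows by monotone convergence. ∎

Our main result is that this bound has the right order in every network.

**Theorem 2.** For every network and all service-time distributions in the model of Section II,

$$
\mu\le\Delta^*\le2e\mu,\qquad \frac{\mu}{1+e}\le\zeta^*\le2e\mu .
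$$

More precisely, for every $\varepsilon>0$:

(a) one policy, using instantaneous acknowledgements from the monitor, has both average AoI and average PAoI at most $2e\mu+\varepsilon$;

(b) periodic flooding, with no feedback, has average AoI at most $(\tfrac32+\sqrt2)e\mu+\varepsilon$, where $(\tfrac32+\sqrt2)e<8$.

*Proof.* Theorem 1 gives $\Delta^*\ge\mu$. It does not bound $\zeta^*$, because a policy might produce many small peaks in rare bursts. Appendix C rules this out by applying Lemma 2 with several colours.

For the upper bounds, operate in *rounds*. Each round abandons all earlier transmissions, generates an update and floods it, using new random bases. The flood times are i.i.d. copies of $T$. Thus the network acts as one preemptive server with service time $T$.

*Part (a).* Delay each flood by a small constant $\eta>0$, so that $T\ge\eta$. End a round when its update is delivered or when it has lasted $\theta$. The time $Y$ between deliveries then has mean

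$$
m(\theta)=\frac{\mathbb E[\min(T,\theta)]}{\mathbb P(T\le\theta)} .
$$

This function is infinite below $\eta$ and lower semicontinuous on $[\eta,\infty]$, with $m(\infty)=\mathbb E[T]$. Choose a minimizer $\theta$, with value $m^*\le\mathbb E[T]$.

Let $r(a)$ be the mean time to the next delivery when the current round has run unsuccessfully for $a<\theta$. Then

$$
\mathbb E[\min(T,a)]+\mathbb P(T>a)\,r(a)=m^*\le\mathbb E[\min(T,a)]+\mathbb P(T>a)\,m^*,
$$

where the inequality restates $m^*\le m(a)$. Hence $r(a)\le m^*$. It follows that $\mathbb E[(Y-u)^+]\le m^*\,\mathbb P(Y>u)$ for all $u\ge0$. Integrating over $u$ gives $\mathbb E[Y^2]\le2(m^*)^2$.

Let $\check T$ be the flood time of a delivered update. It is at most the preceding interdelivery time and is independent of the following one. The renewal-reward theorem gives

$$
\bar\Delta=\mathbb E[\check T]+\frac{\mathbb E[Y^2]}{2\,\mathbb E[Y]}\le2\,\mathbb E[T],\qquad 
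\zeta=\mathbb E[\check T]+\mathbb E[Y]\le2\,\mathbb E[T]. \tag{2}
$$

Now apply Lemma 4(a) and take $\eta$ small.

*Part (b).* Let every round last $P$, and put $q=\mathbb P(T\le P)$. In steady state, the AoI at offset $u$ in a round equals $u$ if the current flood has arrived. Otherwise it equals $u+PG$, where $G$ is geometric with mean $1/q$ and independent of the current round. Averaging over $u$ and using Markov's inequality, for $P>\mathbb E[T]$ we get

$$
\bar\Delta=\frac P2+\frac{\mathbb E[\min(T,P)]}{q}\le\frac P2+\frac{\mathbb E[T]}{1-\mathbb E[T]/P}. \tag{3}
$$

For $P=(1+\sqrt2)\,\mathbb E[T]$, the right side equals $(\tfrac32+\sqrt2)\,\mathbb E[T]$. Apply Lemma 4(a).

The end of a round need not be signalled. Let each link continue its ladder until a newer round reaches its tail. Every flood is then undisturbed for its first $P$ time units, and late deliveries can only lower $\Delta(t)$. ∎

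The authors of [1] leave other functions of the AoI for future work. Up to a dilation of time, one policy handles all convex penalties together.

**Theorem 3.** Suppose all links are regular, and let $\varepsilon>0$. There is one policy $\pi^\circ$, using instantaneous acknowledgements, such that for every penalty $g$,

$$
J_g(\pi^\circ)\le\mathbb E\big[g\big((4+\varepsilon)(\Phi+\Phi')+\varepsilon\mu\big)\big],
$$

where $\Phi'$ is an independent copy of $\Phi$. For every convex penalty $g$,

$$
\mathbb E[g(\Phi)]\le\inf_\pi J_g(\pi)\le J_g(\pi^\circ)\le\mathbb E\big[g\big((8+3\varepsilon)\Phi\big)\big].
$$

*Proof.* See Appendix D. ∎

In particular, for all $p\ge1$ simultaneously, the $L^p$ norm of the AoI under $\pi^\circ$ is within a factor $8+3\varepsilon$ of its minimum.

The source need not control generation. Suppose instead, as in [7], that updates reach $s$ according to an arbitrary fixed, locally finite sequence, possibly late and out of order. Let $\Delta_s(t)$ be the AoI at $s$.

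**Corollary 1.** If the time average of $\Delta_s$ converges to $\bar a<\infty$, then the minimum average AoI at the monitor lies between $\bar a+\mu$ and $\bar a+8\mu$.

*Proof.* See Appendix E. ∎

## V. Are Fixed Thresholds Enough?

A ladder may use infinitely many thresholds. In view of [1], one might hope that a single threshold per link, tuned to the whole network, would lose only a constant factor. We show that this is false, even for a much larger class of policies.

**Definition 3.** In an *$r$-threshold policy*, each link $\ell$ has a fixed set $\Theta_\ell$ of at most $r$ thresholds. The link may transmit the same copy of an update again only after its previous transmission of that copy has completed, or has been dropped with attained service in $\Theta_\ell$. All other decisions are unrestricted and may be centralized.

Waiting and preemption by other updates are allowed. Thus $r=1$ already covers fixed-threshold flooding, as well as the preemptive and non-preemptive last-generated-first-served policies of [7].

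**Theorem 4.** For every $r\ge1$ and $C>0$, there is a network with bounded service times in which every $r$-threshold policy has average AoI at least $C\Delta^*$, with $\Delta^*>0$.

*Proof.* The network makes an update cross one large bank of identical links many times. Each crossing needs repeated attempts at one of $n$ time scales, and the bank links usable for that crossing are selected at random. An $r$-threshold link is tuned to at most $r$ scales, so most crossings are slow when $n\gg r$. The construction and estimates are in Appendix F. ∎

## VI. Related Work

Optimal waiting for one non-preemptive server was studied in [3], and waiting with a fixed preemption cutoff in [4]. The works [1], [5], [6] optimize over causal preemption policies. For one link they are more precise than our bounds, and [5], [6] also include action costs. They do not treat networks.

The closest network result is [7]. For exponential links, it proves exact optimality at all nodes. For NBU links with one incoming link per node, it proves an additive gap, and its Remark 1 explains the obstacle in general topologies. Our results concern one monitor and lose a constant factor, but they restrict neither the topology nor the distributions. They use independent retransmissions, which the policies of [7] do not need.

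The AoI distribution in memoryless networks was obtained in [8], and Maranzatto and Michelen [9] identified it with a first-passage percolation time. Multi-hop networks with renewal updates were analysed in [10]. These papers evaluate a prescribed protocol. Here the weights $W_\ell$ come from an optimization over restarts, and the resulting distance bounds all protocols.

Several of our tools have earlier sources. Minimizing $m(\theta)$ is the restart rule of Luby, Sinclair and Zuckerman [11], whose connection with AoI was noted in [1]. Geometric deadlines, with the constants $4$ and $e$, come from contract algorithms and online bidding [12], [13]. Lemma 2 adapts the total hazard construction [14], [15] to controlled servers. Lemma 1 is an instance of the closure properties of NBU distributions [16].

## VII. Examples

The function $w_\ell$ depends only on the distribution of link $\ell$. Given these functions, one sample of $\Phi$ costs one shortest-path computation. Integrating the first inequality of Lemma 1 gives $\operatorname{Var}(\Phi)\le\mu^2$. So the average of $n$ samples estimates $\mu$ with standard error at most $\mu/\sqrt n$, in any network. In the following cases $w_\ell$ is explicit.

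### A. Erlang and Other NBU Distributions

Here $H_\ell$ is superadditive, so merging the entries of a list does not reduce its hazard. Hence $W_\ell$ has the law of $X_\ell$. One attempt per link per round gives a flood time distributed as $\Phi$, and (2) yields

$$
\mu\le\Delta^*\le2\mu
$$

in every topology.

For one exponential link, (3) with $P\downarrow0$ gives $\Delta^*=\mu$, so the lower constant for $\Delta^*$ is exact. For one link with $X\equiv1$, every delivered update has age at least 1, and every peak after the first is at least 2. Zero-wait operation attains both values, so $\Delta^*=3\mu/2$ and $\zeta^*=2\mu$. The upper constants in Theorem 2 therefore cannot be lowered below $3/2$ and $2$.

### B. Pareto Distributions

With scale $x_m$ and tail index $\alpha>0$, we have $H(\theta)=\alpha\ln(\theta/x_m)$ for $\theta\ge x_m$. The arithmetic–geometric mean inequality gives

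$$
w(y)=x_m\min_{k\in\{1,2,\dots\}}k\,e^{y/(\alpha k)} .
$$

Using $ke^{z/k}\ge1+z$ for the lower bound and $k=\lceil y/\alpha\rceil$ for the upper bound,

$$
x_m(1+\xi/\alpha)\le W\le e\,x_m(1+\xi/\alpha).
$$

So in any network, Pareto links can be replaced by shifted exponential links while changing $\Delta^*$ and $\zeta^*$ by at most a universal factor. This holds even when $\alpha\le1$ and the mean service time is infinite. For example, with $h$ hops of $n$ identical parallel links each, both minima are of order $h\,x_m\big(1+1/(n\alpha)\big)$.

## VIII. Conclusion

For one source and one monitor in an interference-free network with independent service times, the mean restart distance determines the minimum average AoI and the minimum average PAoI up to universal constants. With regular links, its distribution determines the minimum of every convex penalty up to a dilation of time. Flooding with threshold ladders achieves these bounds, while a bounded number of retransmission thresholds per link cannot guarantee any constant factor.

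We have not determined the best constants. Interference, several sources and correlated service times also remain to be studied.

## Appendix

### A. Proof of Lemma 2

We use a standard fact about sequential sampling. Suppose coins are tossed one at a time, and each is assigned to one of several sequences before it is tossed. Suppose its conditional probability of heads, given everything revealed so far, is a constant depending only on that sequence. Then the experiment has the same law as one in which independent i.i.d. sequences are prepared in advance and each toss reads the next unused entry. The prepared sequences are independent of everything revealed before the first toss.

**Step 1: Revealing the service times gradually.** Represent the service time of each transmission on $\ell$ as $\inf\{a:H_\ell(a)\ge Z\}$, where $Z$ is its own exponential variable of mean one. Since $H_\ell$ is right-continuous, a transmission with attained service $a$ is complete exactly when $H_\ell(a)\ge Z$.

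Fix $\eta>0$, reveal the policy's random seed, and run the system until time $t+x$. When a transmission of a non-fresh update starts, reveal its $Z$. When a transmission of a fresh update starts, reveal only its colour. For $j=0,1,2,\dots$, at the first instant when its attained service satisfies $H_\ell(a)\ge j\eta$, ask whether $Z\le(j+1)\eta$. At the first positive answer, reveal $Z$ and stop asking about this transmission. Simultaneous questions are asked in a fixed order, with existing transmissions treated before new actions.

While all answers for a transmission are negative, we know that $Z>H_\ell(a)$, so it is unfinished. The revealed information therefore determines the run. By memorylessness, each answer is positive with conditional probability $1-e^{-\eta}$.

Sort the answers into sequences by link $\ell$ and colour $c$, and apply the sampling fact. Let $N_{\ell,c}$ be the position of the first positive entry in sequence $(\ell,c)$. These variables are independent of each other. They are also independent of $\mathcal E$, which is decided before the first question. Moreover, $\eta N_{\ell,c}$ has the law of $\eta\lceil\xi_\ell/\eta\rceil$, which is at least $\xi_\ell$.

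**Step 2: Bounding the crossing times.** Let $M$ be the number of transmissions started by time $t+x$. It is almost surely finite, and its law does not depend on $\eta$.

Suppose a fresh update of colour $c$ reaches $d$ by $t+x$. For $v\ne s$, let $\sigma_v$ be the first time that $v$ holds such an update, and put $\sigma_s=t$. Tracing first receptions backwards from $d$ gives a path from $s$ to $d$.

Consider a link $\ell=(u,v)$ of this path. Let $a_1,a_2,\dots$ be the services attained at time $\sigma_v$ by its fresh transmissions of colour $c$. None of them started before $\sigma_u$, so

$$
\sum_i a_i\le\sigma_v-\sigma_u .
$$

Transmission $i$ has been asked at most $1+H_\ell(a_i)/\eta$ questions. One transmission has completed, so some answer was positive. Hence

$$
\sum_iH_\ell(a_i)\ge\eta N_{\ell,c}-\eta M .
$$

The $a_i$ form a list, and so $\sigma_v-\sigma_u\ge w_\ell(\eta N_{\ell,c}-\eta M)$. Summing along the path gives

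$$
\operatorname{dist}\big((w_\ell(\eta N_{\ell,c}-\eta M))_\ell\big)\le x .
$$

**Step 3: Passing to the limit.** For every $\delta>0$, the probability in the lemma is therefore at most

$$
\mathbb P(\eta M>\delta)+\mathbb P(\mathcal E)\,\mathbb P\Big(\operatorname{dist}\big((w_\ell(\xi_\ell-\delta))_\ell\big)\le x\Big)^k .
$$

Given that all $\xi_\ell$ exceed $\delta$, the variables $\xi_\ell-\delta$ are again independent exponentials of mean one. So the probability raised to the power $k$ is at most $|\mathcal L|\delta+\mathbb P(\Phi\le x)$. Let $\eta\downarrow0$ and then $\delta\downarrow0$. ∎

### B. Proofs of Lemmas 3 and 4

We omit the link index.

*Lemma 3.* Put $y=\Lambda(b)$ and $\eta=\delta b/2$. If $y=0$, use the empty list. Otherwise choose positive $y_n<y$ with $y_n\uparrow y$. Since $w(y_n)\le b$, there are lists $L_n$ of length at most $b+\eta$ and hazard at least $y_n$. There are three cases.

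1. Suppose $y=\infty$. If $H(b+\eta)$ were finite, regularity would bound $H(\theta)/\theta$ on $(0,b+\eta]$, and hence bound the hazards of the $L_n$. So $H(b+\eta)=\infty$, and the single threshold $b+\eta$ suffices.
2. Suppose $y<\infty$ and $H(\eta)>0$. Append the threshold $\eta$ to $L_n$ for a large $n$.
3. Suppose $y<\infty$ and $H(\eta)=0$. Delete all entries at most $\eta$, which leaves the hazards unchanged. The lists now have a bounded number of entries, so a subsequence converges entrywise. The function $H$ is nondecreasing and right-continuous, hence upper semicontinuous. The limiting list thus has hazard at least $y$. ∎

*Lemma 4.* Consider a regular link and condition on $b_0$. Let $\kappa$ be the first phase with a completion, and let $\kappa'=\min\{j:b_j\ge W\}$. By Lemma 3 and (1),

$$
\mathbb P(\kappa>j)\le e^{-\Lambda(b_j)}=\mathbb P(\kappa'>j).
$$

We can therefore couple the ladder with $W$ so that $\kappa\le\kappa'$, with $W$ independent of $b_0$. Summing the phase lengths,

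$$
T_\ell\le(1+\delta)\frac{\gamma}{\gamma-1}\,b_{\kappa'} .
$$

We construct these couplings independently across links.

For (b), take $\gamma=2$ and $b_0=\delta$. Then $b_{\kappa'}\le\max(\delta,2W)$, so $T_\ell\le4(1+\delta)(W+\delta)$. Hence $T\le4(1+\delta)(\Phi+|\mathcal V|\delta)$.

For (a), take $\gamma=e$ and $b_0=\delta e^V$, with $V$ uniform on $[0,1)$. Given $W$, the logarithm of $b_{\kappa'}/\max(W,\delta)$ is uniform on $[0,1)$. This ratio thus has conditional mean $e-1$, and

$$
\mathbb E[T_\ell\mid W]\le e(1+\delta)(W+\delta).
$$

An irregular link has $\mathbb E[T_\ell]\le\theta/F(\theta)\le\delta$, so it satisfies the same bound under the independent coupling. Since $\operatorname{dist}$ is concave, Jensen's inequality conditional on all the $W_\ell$ gives

$$
\mathbb E[T]\le e(1+\delta)(\mu+|\mathcal V|\delta).
$$

In both parts, take $\delta$ small enough. ∎

### C. The Lower Bound on the Average PAoI in Theorem 2

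We may assume $\mu>0$. Put $x=\mu/(1+e)$ and $p=\mathbb P(\Phi\le x)$. Lemma 1 gives $p\le1/(1+e)$.

Let $N(t)$ be the number of distinct updates with stamp at least $t$ that $d$ holds at time $t+x$. The colours are independent of the run. So, given $N(t)\ge k$, all $k$ colours occur among these updates with probability at least $k!/k^k\ge e^{1-k}$. Lemma 2 with $\mathcal E=\{D_K>t\}$ yields

$$
\mathbb P(D_K>t,\ N(t)\ge k)\le\mathbb P(D_K>t)\,e^{k-1}p^k .
$$

Now $\sum_{k\ge1}e^{k-1}p^k=p/(1-ep)\le1$. Summing over $k$ and integrating over $t\ge-x$, we obtain

$$
\mathbb E\Big[\int_{-x}^{D_K}N(t)\,dt\Big]\le\mathbb E[D_K]+x .
$$

We may assume $\mathbb E[D_K]<\infty$, since $\sum_{k\le K}A_k\ge D_K$. For $1\le k<K$, the update stamped $S_k$ is counted in $N(t)$ whenever $D_k-x\le t\le S_k$. The integral is therefore at least $\sum_{k=1}^{K-1}\big(x-(D_k-S_k)\big)$. Rearranging,

$$
(K-2)x\le\mathbb E\Big[D_K+\sum_{k=1}^{K-1}(D_k-S_k)\Big]=\mathbb E\Big[\sum_{k=1}^KA_k\Big].
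$$

Divide by $K$ and let $K\to\infty$. ∎

### D. Proof of Theorem 3

On a regular link $w_\ell(y)>0$ for $y>0$, so $\mu>0$. By Lemma 4(b), there is a flood with

$$
T\le_{\rm st}\Psi:=(4+\varepsilon)\Phi+\varepsilon\mu/2 .
$$

Scaling and adding a nonnegative constant preserve the NBU inequality. So $\Psi$ is NBU by Lemma 1.

Run each round until delivery. Using the observed $T$ and an independent uniform variable, the quantile coupling produces $R\ge T$ with the law of $\Psi$. Wait until the round has lasted $R$, and then begin the next one. This defines $\pi^\circ$, and its round lengths $R_1,R_2,\dots$ are i.i.d. Let $R_0$ be a further independent copy.

At offset $u$ in round $i$, the AoI is at most $R_{i-1}+u$. The penalty accumulated in round $i$ is thus at most

$$
Q_i=\int_0^{R_i}g(R_{i-1}+u)\,du .
$$

For $i\ge2$, round $i$ starts by time $t$ only if round $i-1$ does, and the latter event is independent of $Q_i$. The elementary renewal theorem then gives

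$$
J_g(\pi^\circ)\le\frac{\mathbb E[Q_1]}{\mathbb E[\Psi]}=\mathbb E[g(\Psi+\Psi_{\rm eq})].
$$

Here $\Psi_{\rm eq}$ is independent of $\Psi$ and, by the NBU property, satisfies

$$
\mathbb P(\Psi_{\rm eq}>x)=\frac1{\mathbb E[\Psi]}\int_0^\infty\mathbb P(\Psi>x+u)\,du\le\mathbb P(\Psi>x).
$$

This proves the first claim.

For convex $g$ and an independent copy $\Psi'$ of $\Psi$, we have $\mathbb E[g(\Psi+\Psi')]\le\mathbb E[g(2\Psi)]$. The variable $2\Psi=(8+2\varepsilon)\Phi+\varepsilon\mu$ is a convex combination of $(8+3\varepsilon)\Phi$ and its mean. Jensen's inequality gives $\mathbb E[g(2\Psi)]\le\mathbb E[g((8+3\varepsilon)\Phi)]$. The lower bound is Theorem 1. ∎

### E. Proof of Corollary 1

Let $U_s(t)$ be the largest stamp at $s$ at time $t$, or $0$ if there is none. Set $U_s=\Delta_s=0$ at negative times.

For $z>0$, call an update fresh if its stamp is at least $z$, and let $t_z$ be the first time that one reaches $s$. The proof of Lemma 2 uses only that no fresh update can be transmitted before the starting time. It therefore gives

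$$
\mathbb P(U(t)\ge z)\le\mathbb P(\Phi\le t-t_z)=\mathbb P(U_s(t-\Phi)\ge z).
$$

Integrating over $z$,

$$
\mathbb E[\Delta(t)]\ge\mathbb E\big[\min(\Phi,t)+\Delta_s(t-\Phi)\big].
$$

Averaging over $t$ and applying Fatou's lemma gives the lower bound.

For the upper bound, use the periodic rounds of Theorem 2(b) with a uniform random phase. Each round carries a sequence number and floods the freshest update then held by $s$. For the analysis, extend the rounds to negative times.

Let $V(t)$ be the time since the start of the latest round that has, by time $t$, reached $d$ within its own period. The law of $V(t)$ does not depend on $t$, and its mean is given by (3). Moreover,

$$
\Delta(t)\le V(t)+\Delta_s(t-V(t)).
$$

For every $v\ge0$, we have $\int_0^t\Delta_s(u-v)\,du\le\int_0^t\Delta_s(u)\,du$. So the average AoI is at most $\mathbb E[V(0)]+\bar a\le\bar a+8\mu+\varepsilon$. Let $\varepsilon\downarrow0$. ∎

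### F. Proof of Theorem 4

**Step 1: The network.** Fix an integer $c\ge196C$, and put

$$
n=16rc^3,\qquad R=16c^2,\qquad t_j=(2cR)^{j-1},\qquad \tau_j=Rt_j,
$$

$$
B=cn\tau_n,\qquad p_j=(nB)^{j-n-1}.
$$

For $1\le j\le n$, these satisfy

$$
c\tau_j<t_{j+1},\qquad Rp_j\le1,\qquad B\sum_{l<j}p_l\le p_j. \tag{4}
$$

There are $M=\sum_{j=1}^n\tau_n/\tau_j$ *stages*, of which $\tau_n/\tau_j$ have *level* $j$. Write $j(k)$ for the level of stage $k$. Then $\sum_k\tau_{j(k)}=n\tau_n$.

For a small $\eta\in(0,1)$, chosen in Step 3, put

$$
\alpha_k=\eta^{M+1-k},\qquad \beta_k=\frac1{NRp_{j(k)}\alpha_k},
$$

where the integer $N$ is large enough that all $\beta_k\le1$.

The nodes are hubs $h_0=s,h_1,\dots,h_M=d$, together with $u_i$ and $v_i$ for $1\le i\le N$. There are three kinds of links.

- *Bank link* $i$ goes from $u_i$ to $v_i$. Its service time lies in $\{t_1,\dots,t_n,B+1\}$, with $\mathbb P(X=t_j\mid X\ge t_j)=p_j$.
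- *Entry link* $(k,i)$ goes from $h_{k-1}$ to $u_i$. Its service time is $\tau_{j(k)}$ with probability $\alpha_k$, and $B+1$ otherwise.
- *Exit link* $(k,i)$ goes from $v_i$ to $h_k$. Its service time is $\tau_{j(k)}$ with probability $\beta_k$, and $B+1$ otherwise.

All service times lie in $[1,B+1]$. In particular, $\Delta^*\ge\mu>0$.

**Step 2: The optimum is small.** Consider a stage $k$ of level $j$. Its entry and exit links, together with the bank, form $N$ link-disjoint paths from $h_{k-1}$ to $h_k$. The list with $R$ entries equal to $t_j$ shows that a bank link satisfies

$$
\mathbb P(W\le\tau_j)\ge1-(1-p_j)^R\ge Rp_j/2 .
$$

So each of the $N$ paths has $W$-length at most $3\tau_j$ with probability at least $\alpha_k\beta_kRp_j/2=1/(2N)$. Some path does so with probability at least $1-e^{-1/2}>1/3$.

By Lemma 1 applied to this subnetwork, its mean restart distance is at most $9\tau_j$. Summing over the stages gives $\mu\le9n\tau_n$. Theorem 2 then gives

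$$
\Delta^*\le49\,n\tau_n. \tag{5}
$$

**Step 3: Shortcuts are unlikely.** Fix an $r$-threshold policy and a time $t$. Call an update fresh if its stamp is at least $t$, and observe the interval $[t,t+B]$.

An entry or exit link of stage $k$ tosses a coin whenever a fresh transmission attains service $\tau_{j(k)}$. A bank link tosses a level-$j$ coin whenever a fresh transmission attains service $t_j$. In both cases, heads means completion, and no other fresh completions occur in the interval. By the sampling fact of Appendix A, we may take these coins from independent i.i.d. sequences with head probabilities $\alpha_k$, $\beta_k$ and $p_j$. At most $B$ coins of any sequence are used.

Considering only the first $B$ coins of each sequence, let $\mathcal B$ be the event that some exit link $(k,i)$ has a head and, in addition, at least one of the following holds:

- an entry link $(l,i)$ with $l<k$ has a head;
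- entry link $(k,i)$ has at least two heads.

We have $\alpha_l\le\eta\alpha_k$ for $l<k$, and $\alpha_k\le\eta$. Therefore

$$
\mathbb P(\mathcal B)\le\sum_kNB\beta_k\,(MB+B^2)\,\eta\alpha_k=\eta\sum_k\frac{MB^2+B^3}{Rp_{j(k)}} .
$$

The last sum depends on neither $\eta$ nor $N$. Choose $\eta$ so that $\mathbb P(\mathcal B)\le1/4$.

For $k\ge1$, let $t+\sigma_k$ be the first time that a hub of index at least $k$ holds a fresh update. Put $\sigma_0=0$. Suppose that $\mathcal B$ does not occur and that $\sigma_k\le B$.

The update arriving at $t+\sigma_k$ uses some exit link $(k',i)$ with $k'\ge k$. Before that time, $u_i$ has received a fresh copy, and it can have received fresh copies only over entry links $(l,i)$ with $l\le k$. Since $\mathcal B$ does not occur, we must have $l=k'=k$, and $u_i$ has received exactly one fresh copy. Hence all fresh service given up to time $t+\sigma_k$ on entry link $(k,i)$, bank link $i$ and exit link $(k,i)$ lies in $[t+\sigma_{k-1},t+\sigma_k]$.

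**Step 4: Most levels are slow.** Let $j=j(k)$, and suppose further that $\sigma_k-\sigma_{k-1}\le c\tau_j$. Then the entry and exit links just identified each have a head among their first $c$ coins.

Call bank link $i$ *tuned to level $j$* if its threshold set meets $[t_j,t_{j+1})$. Up to its first fresh completion, the bank link tosses:

- no coin of level above $j$, by (4);
- at most $B$ coins of each level below $j$;
- at most $cR$ coins of level $j$, and at most one if it is not tuned to level $j$.

To see the last claim, recall that the link has only one fresh copy to send. An unfinished transmission that has attained service $t_j$ must be dropped at a threshold in $[t_j,c\tau_j]$ before another can start.

Let $\mathcal F_k$ be the event that, for some $i$, all three links have a head among the coins just listed. This event is defined by the prepared sequences alone. Let $f_j$ be the fraction of bank links tuned to level $j$. By (4) and the union bound,

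$$
\mathbb P(\mathcal F_k)\le(c\alpha_k)(c\beta_k)\,N\,(f_jcRp_j+2p_j)=c^3f_j+\frac{2c^2}{R}.
$$

Since $\sum_jf_j\le r$, at least $n/2$ levels have $f_j\le2r/n$. For the stages of these levels, $\mathbb P(\mathcal F_k)\le\frac18+\frac18=\frac14$.

Define

$$
L=\mathbf 1_{\mathcal B^c}\sum_{k=1}^Mc\,\tau_{j(k)}\mathbf 1_{\mathcal F_k^c}.
$$

Then $L\le B$, and we have shown that $\sigma_M\ge L$ whenever $\sigma_M\le B$. So $\sigma_M\ge L$ always. Moreover,

$$
\mathbb E[L]\ge\frac n2\cdot c\tau_n\cdot\Big(1-\frac14-\frac14\Big)=\frac{cn\tau_n}{4}.
$$

The law of $L$ does not depend on $t$. As in the proof of Theorem 1, it follows that $\mathbb P(\Delta(t)>x)\ge\mathbb P(L>x)$ for $x<t$. Thus $\mathbb E[\Delta(t)]\ge cn\tau_n/4$ for all $t>B$. By (5), the average AoI is at least $(c/196)\Delta^*\ge C\Delta^*$. ∎

## References

[1] J. P. Champati, R. R. Avula, T. J. Oechtering and J. Gross, "On the minimum achievable age of information for general service-time distributions," *IEEE INFOCOM*, 2020. arXiv:2001.06831.

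[2] S. Kaul, R. Yates and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[3] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[4] A. Arafa, R. D. Yates and H. V. Poor, "Timely cloud computing: Preemption and waiting," *Allerton Conference*, 2019.

[5] A. Li, Y. İnce and E. Uysal, "Taming the heavy tail: Age-optimal preemption," arXiv:2601.16624, 2026.

[6] A. Li, Y. İnce and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378, 2026.

[7] A. M. Bedewy, Y. Sun and N. B. Shroff, "The age of information in multihop networks," *IEEE/ACM Trans. Netw.*, vol. 27, 2019. arXiv:1712.10061.

[8] R. Nasser, I. Issa and I. Abou-Faycal, "Age distribution in arbitrary preemptive memoryless networks," arXiv:2202.01297, 2022.

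[9] T. J. Maranzatto and M. Michelen, "Age of gossip from connective properties via first passage percolation," arXiv:2409.12710, 2024.

[10] P. Kaswan and S. Ulukus, "Age of information with non-Poisson updates in cache-updating networks," arXiv:2301.13830, 2023.

[11] M. Luby, A. Sinclair and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inf. Process. Lett.*, vol. 47, 1993.

[12] S. J. Russell and S. Zilberstein, "Composing real-time systems," *IJCAI*, 1991.

[13] M. Chrobak, C. Kenyon, J. Noga and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, 2008.

[14] I. Norros, "A compensator representation of multivariate life length distributions, with applications," *Scand. J. Statist.*, vol. 13, 1986.

[15] M. Shaked and J. G. Shanthikumar, "The multivariate hazard construction," *Stochastic Process. Appl.*, vol. 24, 1987.

[16] A. W. Marshall and M. Shaked, "A class of multivariate new better than used distributions," *Ann. Probab.*, vol. 10, 1982.
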